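# A Convergent Bregman Proximal Point Method with a Linear Residual Rate for Projected Solutions of Quasi-equilibrium Problems under a Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osward, Soe and Vetrivel analyzed Bregman proximal point methods for monotone quasi-equilibrium problems in $\mathbb R^n$ whose frozen problems have a common solution. They obtained convergence of the whole sequence under strict monotonicity, and a linear rate under relative strong monotonicity. We keep their proximal step and choose its center by an auxiliary convex program. Under the same continuity and convexity assumptions, and a Minty condition implied by their hypotheses, the whole sequence converges to a projected solution and the smallest residual found so far tends to zero R-linearly. No monotonicity or error bound is needed. For semialgebraic data and analytic kernels with positive definite Hessian, the best iterates also approach the solution set R-linearly. For the Euclidean kernel and suitably tuned parameters, the number of proximal steps is optimal among deterministic methods up to an absolute constant. A monotone example shows that the unmodified methods can fail to converge.

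**Keywords:** Quasi-equilibrium problem, Bregman distance, Proximal point method, Projected solution, Inscribed ellipsoid

**2020 MSC:** 49J40, 65K15, 90C33, 90C60

## 1. Introduction

We work in $\mathbb R^n$ with the usual scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a closed convex set $\mathcal Y$ and a bifunction $\mathcal G$ vanishing on the diagonal, the equilibrium problem of Blum and Oettli [1] asks for $z\in\mathcal Y$ with

$$\mathcal G(z,w)\ge0\quad\text{for all }w\in\mathcal Y.$$

We write $S_{EP}(\mathcal G,\mathcal Y)$ for its solution set. Proximal methods for this problem go back to Moudafi [2] and Iusem and Sosa [3]. In 2012, Burachik and Kassay [4] built the regularization from a convex kernel $\psi$, using at the current point $y^k$ the bifunction

$$\mathcal G_k(z,w)=\mathcal G(z,w)+\gamma_k\langle\nabla\psi(z)-\nabla\psi(y^k),w-z\rangle. \tag{1.1}$$

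In the quasi-equilibrium problem $QEP(\mathcal G,\mathcal Q)$, the constraints are given by a map $\mathcal Q:\mathcal C\rightrightarrows\mathbb R^n$, and one seeks $x\in S_{EP}(\mathcal G,\mathcal Q(x))$. Such a point may not exist when $\mathcal Q(\mathcal C)\not\subseteq\mathcal C$. This led Aussel, Sultana and Vetrivel [5] and Cotrina and Zúñiga [6] to projected solutions, for which $x$ need only be the projection onto $\mathcal C$ of a point of $S_{EP}(\mathcal G,\mathcal Q(x))$.

In 2025, Aussel et al. [8] adapted the proximal method of Santos and Souza [7] to projected solutions. In 2026, Osward, Soe and Vetrivel [9] studied its Bregman version

$$x^k=P^\psi_{\mathcal C}(y^k),\qquad y^{k+1}\in S_{EP}(\mathcal G_k,\mathcal Q(x^k)), \tag{1.2}$$

and a separable variant. They assume that $\mathcal G$ is monotone and that

$$S^*=\Big\{y^*\in\bigcap_{x\in\mathcal C}\mathcal Q(x):\ \mathcal G(y^*,w)\ge0\ \text{ for all }w\in\mathcal Q(\mathcal C)\Big\}$$

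is nonempty. They prove that every cluster point yields a projected solution [9, Theorems 3.4 and 3.10]. Convergence of the whole sequence is proved under strict monotonicity [9, Corollary 3.5], and a linear rate under strong monotonicity relative to $\psi$ [9, Theorems 3.6 and 3.11].

Two other lines of work are relevant. The first concerns convergence with less monotonicity. For self-maps, there are convergent extragradient methods for pseudomonotone [10] and nonmonotone [11] problems, and Jardim, Sagastizábal and Solodov [12] treat semimonotone quasi-variational inequalities. To our knowledge, the linear rates in this line require further structure.

The second concerns approximate solutions. Ellipsoid methods find them at a cost polylogarithmic in the accuracy for nonexpansive fixed point problems [13], Minty variational inequalities [14] and, through resolvents, Minty inclusions [15]. A cutting-plane method with optimal oracle complexity in all dimensions appears in [16]. Such query bounds do not by themselves give a convergent sequence.

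In this paper we obtain convergence and a linear residual rate from one method. In place of monotonicity and $S^*\ne\varnothing$, we use the Minty condition

$$S^d:=\Big\{y^*\in\bigcap_{x\in\mathcal C}\mathcal Q(x):\ \mathcal G(w,y^*)\le0\ \text{ for all }w\in\mathcal Q(\mathcal C)\Big\}\ne\varnothing. \tag{1.3}$$

If $\mathcal G$ is monotone or pseudomonotone, then $S^*\subseteq S^d$, so every problem admitted in [9] is covered. Under (1.3) and the continuity and convexity assumptions of Section 2, we prove the following.

1. The whole sequence converges to a Bregman projected solution (Theorem 3.4).
2. The smallest residual found so far tends to zero R-linearly, with factor at most $e^{-1/(10n)}$ (Theorem 3.5).
3. For semialgebraic data and analytic kernels with positive definite Hessian, the best iterates approach the solution set R-linearly. If their limit is an isolated solution, they converge to it R-linearly (Corollary 3.6).
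4. If $S^d$ has a point within distance $R$ of the starting point, then, with parameters tuned to $R$ and $\varepsilon$, at most $1+5n\log(1+R^2/(n\varepsilon^2))$ proximal steps give a residual below $\varepsilon$. For the Euclidean kernel and $\varepsilon\le R/3$, no deterministic method improves this order (Theorem 3.7).

Statements 1 and 2 are false for (1.2), even for a monotone semialgebraic problem (Example 4.1), so the iteration has to be changed. Our change costs one convex program per step, which requires no evaluation of $\mathcal G$ or $\mathcal Q$.

The program is a penalized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [17]. Up to a constant, its objective is a relative entropy of Gaussians, as in confidence-weighted learning [20]. We increase the penalty slowly, in the spirit of annealing [19], so that the centers follow a shrinking projection sequence of the kind used in [18]. The main observation is that this penalty forces convergence while preserving a fixed amount of progress per cut.

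Section 2 collects definitions and auxiliary facts. Section 3 presents and analyzes the method. Section 4 contains two examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Bregman distances and projections

Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be strictly convex on its domain $\mathcal D$ and continuously differentiable on $\operatorname{int}\mathcal D$. Its Bregman distance is

$$d_\psi(z,y)=\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle .$$

For $w,y,z\in\operatorname{int}\mathcal D$, expansion gives the three-point identity

$$d_\psi(w,y)=d_\psi(w,z)+d_\psi(z,y)+\langle\nabla\psi(z)-\nabla\psi(y),w-z\rangle. \tag{2.1}$$

We call $\psi$ *regular* if it is $C^2$ with positive definite Hessian on $\operatorname{int}\mathcal D$. The Euclidean kernel $\frac12\|\cdot\|^2$ and the Boltzmann–Shannon and Burg entropies are regular and real analytic there. Regularity is assumed only where stated.

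Let $\mathcal C\subset\operatorname{int}\mathcal D$ be nonempty, closed and convex. The Bregman projection $P^\psi_{\mathcal C}(y)$ is the minimizer of $d_\psi(\cdot,y)$ over $\mathcal C$.

**Lemma 2.1.**

(i) *For every compact $Y\subset\operatorname{int}\mathcal D$ and $\rho>0$, there is $m>0$ such that $d_\psi(z,y)\ge m\|z-y\|$ whenever $y\in Y$, $z\in\operatorname{int}\mathcal D$ and $\|z-y\|\ge\rho$.*

(ii) *$P^\psi_{\mathcal C}$ is well defined and continuous on $\operatorname{int}\mathcal D$.*

*Proof.* (i) Decrease $\rho$ so that the closed $\rho$-neighborhood of $Y$ lies in $\operatorname{int}\mathcal D$. By compactness and strict convexity, $d_\psi(y+\rho e,y)$ has a positive minimum $m\rho$ over $y\in Y$ and $\|e\|=1$. The claim follows because $d_\psi(\cdot,y)$ is convex and vanishes at $y$.

(ii) By (i), the continuous strictly convex function $d_\psi(\cdot,y)$ is coercive on $\mathcal C$, so it has a unique minimizer $x$. Let $y^k\to y$ and $x^k=P^\psi_{\mathcal C}(y^k)$. Then $d_\psi(x^k,y^k)\le d_\psi(x,y^k)$. Hence $\{x^k\}$ is bounded by (i), and each of its cluster points minimizes $d_\psi(\cdot,y)$ over $\mathcal C$. Thus $x^k\to x$. □

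### 2.2. Standing assumptions and auxiliary results

Let $\mathcal M$ be a closed convex set with $\mathcal Q(\mathcal C)\subseteq\mathcal M\subset\operatorname{int}\mathcal D$. One may take the closed convex hull of $\mathcal Q(\mathcal C)$, as in [9], or a larger and simpler set. We always assume that $\mathcal G:\mathcal M\times\mathcal M\to\mathbb R$ and $\mathcal Q$ satisfy:

- **(P1)** $\mathcal G(z,z)=0$ for all $z\in\mathcal M$.
- **(P2)** $\mathcal G(z,\cdot)$ is convex for all $z\in\mathcal M$.
- **(P3)** $\mathcal G$ is continuous.
- **(Q)** $\mathcal Q$ has nonempty closed convex values and is M-continuous. That is, its graph is closed, and whenever $x^k\to x$ in $\mathcal C$ and $w\in\mathcal Q(x)$, there are $w^k\in\mathcal Q(x^k)$ with $w^k\to w$.

The remaining assumptions (P4), (P5) and (A1)–(A5) of [9] are not imposed.

Recall that $\mathcal G$ is *monotone* if $\mathcal G(z,w)+\mathcal G(w,z)\le0$, and *strictly monotone* if the inequality is strict for $z\ne w$. It is *strongly monotone relative to $\psi$* if, for some $\mu>0$, the sum is at most $-\mu\langle\nabla\psi(z)-\nabla\psi(w),z-w\rangle$.

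**Definition 2.1** (see [9]). Let

$$\Sigma=\{y\in\mathcal M:\ y\in S_{EP}(\mathcal G,\mathcal Q(P^\psi_{\mathcal C}(y)))\}.$$

The elements of $S^{Bp}=P^\psi_{\mathcal C}(\Sigma)$ are the *Bregman projected solutions* of $QEP(\mathcal G,\mathcal Q)$.

**Lemma 2.2.** *Let $Z$ be the set of $(y,z,\xi)\in\mathcal M\times\mathcal M\times\mathbb R^n$ such that, with $x=P^\psi_{\mathcal C}(y)$,*

$$z\in\mathcal Q(x),\qquad \mathcal G(z,w)\ge\langle\xi,w-z\rangle\quad\text{for all }w\in\mathcal Q(x).$$

*Then $Z$ is closed, and $y\in\Sigma$ if and only if $(y,y,0)\in Z$.*

*Proof.* Let $(y^k,z^k,\xi^k)\in Z$ tend to $(y,z,\xi)$. By Lemma 2.1, the projections $x^k$ tend to $x$, so $z\in\mathcal Q(x)$. Given $w\in\mathcal Q(x)$, choose $w^k$ as in (Q) and pass to the limit in $\mathcal G(z^k,w^k)\ge\langle\xi^k,w^k-z^k\rangle$. The second assertion is the definition of $\Sigma$. □

**Lemma 2.3** (Fan [21]). *A bifunction satisfying (P1)–(P3) on a nonempty compact convex set has an equilibrium point on that set.*

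We also use globally subanalytic sets and functions [22]. This class contains the semialgebraic sets and the graphs of real analytic functions restricted to closed balls inside their domains. It is stable under definitions by first-order formulas.

**Lemma 2.4** (Łojasiewicz inequality [23, Theorem 6.4]). *Let $f_1,f_2\ge0$ be continuous globally subanalytic functions on a compact set, with $f_2^{-1}(0)\subseteq f_1^{-1}(0)$. Then $f_1\le cf_2^{\tau}$ for some $c,\tau>0$.*

## 3. Projected Solutions of $QEP(\mathcal G,\mathcal Q)$

Steps 1 and 2 below perform the operations of (1.2), and Step 3 selects the next center. We write $B\succ0$ for a symmetric positive definite matrix.

---

**Algorithm 3.1** Recentered Bregman proximal point method (RB-PPM)

**Step 0.** Choose $y^0\in\mathcal M$, $\theta\in(0,1]$, a bounded sequence $\{\gamma_k\}\subset(0,\infty)$, and a nondecreasing sequence $\{\lambda_k\}\subset(0,\infty)$ with $\lambda_k\to\infty$ and $\lambda_k/k\to0$. Put $\mathcal K_0=\mathcal M$, $B_0=\lambda_0^{-1/2}I$ and $k=0$.

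**Step 1.** Compute $x^k=P^\psi_{\mathcal C}(y^k)$.

**Step 2.** Find any $z^k\in S_{EP}(\mathcal G_k,\mathcal Q(x^k))$, with $\mathcal G_k$ as in (1.1). If $z^k=y^k$, stop. Otherwise put

$$g^k=\nabla\psi(y^k)-\nabla\psi(z^k),\qquad a^k=\frac{g^k}{\|g^k\|},\qquad \delta_k=\langle a^k,y^k-z^k\rangle,$$

$$\mathcal K_{k+1}=\{u\in\mathcal K_k:\ \langle a^k,y^k-u\rangle\ge\theta\delta_k\}.$$

**Step 3.** Increase $k$ by one and define

$$\mathcal F_k=\{(c,B):\ c\in\mathcal K_k,\ B\succ0,\ \|Ba^i\|\le\langle a^i,y^i-c\rangle\text{ for }0\le i<k\},$$

$$\Phi_k(c,B)=\frac{\lambda_k}{2}\big(\|c-y^0\|^2+\operatorname{tr}B^2\big)-\log\det B,\qquad V_k=\inf_{\mathcal F_k}\Phi_k.$$

Find $(y^k,B_k)\in\mathcal F_k$ with $\Phi_k(y^k,B_k)\le V_k+\frac1{100}$, and return to Step 1.

---

We define $\mathcal F_0$, $\Phi_0$ and $V_0$ by the same formulas. Minimizing over each eigenvalue of $B$ gives $\Phi_k\ge\frac n2(1+\log\lambda_k)$. In particular,

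$$V_0=\Phi_0(y^0,B_0)=\tfrac n2(1+\log\lambda_0). \tag{3.1}$$

**Remark 3.1.**

1. If $z^k\ne y^k$, strict convexity gives $g^k\ne0$ and $\delta_k>0$. We call $\delta_k$ the *residual*, and set it to zero at a stop. For the Euclidean kernel, $\delta_k=\|y^k-z^k\|$ is the length of the proximal step, which is the stopping quantity of [8, 9]. For every kernel,
$$(y^k,z^k,\gamma_kg^k)\in Z. \tag{3.2}$$
2. Step 3 is a convex program in $(c,B)$, solved to a fixed accuracy. One admissible choice of parameters is $\lambda_k=\sqrt{k+1}$ and $\theta=1$. Values $\theta<1$ are needed only in Example 4.2.
3. The separable bifunction $\mathcal G(z,w)+\gamma_k(d_\psi(w,y^k)-d_\psi(z,y^k))$ of [9] gives the same Step 2. Indeed, by (2.1) it equals $\mathcal G_k(z,w)+\gamma_kd_\psi(w,z)$, so every solution for $\mathcal G_k$ solves the separable problem. Conversely, test the separable problem at $z+t(w-z)$, use (P1) and (P2), divide by $t$, and let $t\downarrow0$.

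### 3.1. Convergence Analysis

We first check that the method is well defined.

**Proposition 3.1.** *If Algorithm 3.1 stops at iteration $k$, then $x^k\in S^{Bp}$. If $S^d\ne\varnothing$, then every step can be carried out, and $S^d\subseteq\mathcal K_k$ for every $k$ reached.*

*Proof.* If $z^k=y^k$, then $\mathcal G_k(z^k,\cdot)=\mathcal G(y^k,\cdot)$, so $y^k\in\Sigma$.

Now let $y^*\in S^d$, and suppose that $y^k\in\mathcal M$ has been constructed and $y^*\in\mathcal K_k$. For $z\in\mathcal Q(x^k)$, (1.3) and (2.1) give

$$\mathcal G_k(z,y^*)\le\gamma_k\big(d_\psi(y^*,y^k)-d_\psi(z,y^k)\big).$$

By Lemma 2.1(i), there is $\rho>0$ such that the right side is negative when $\|z-y^*\|\ge\rho$. Lemma 2.3 provides an equilibrium point $z$ of $\mathcal G_k$ on $\{w\in\mathcal Q(x^k):\|w-y^*\|\le\rho\}$. Since $\mathcal G_k(z,y^*)\ge0$, we have $\|z-y^*\|<\rho$. Thus $z$ is a local, and hence global, minimizer of the convex function $\mathcal G_k(z,\cdot)$ on $\mathcal Q(x^k)$. So Step 2 has a solution.

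Every solution $z^k\neq y^k$ satisfies

$$0\le\mathcal G(z^k,y^*)+\gamma_k\langle g^k,z^k-y^*\rangle. \tag{3.3}$$

As $\mathcal G(z^k,y^*)\le0$, it follows that $\langle a^k,y^k-y^*\rangle\ge\delta_k$, so $y^*\in\mathcal K_{k+1}$. Hence $(y^*,sI)\in\mathcal F_{k+1}$ for small $s>0$. Therefore $V_{k+1}$ is finite and Step 3 can be carried out. □

For $A\succ0$, the ellipsoid $\{c+A^{1/2}u:\|u\|\le1\}$ has support function

$$h_{c,A}(w)=\langle w,c\rangle+\sqrt{\langle w,Aw\rangle}.$$

The next lemma compares two ellipsoids with a third one centered at their midpoint, an idea from the analysis of inscribed ellipsoids [17]. Part (ii) is the additional property that lets us use the penalty in $\Phi_k$.

**Lemma 3.2.** *Let $A,A'\succ0$ and $c,c'\in\mathbb R^n$, and suppose that $h_{c',A'}(a)\le\langle a,c\rangle$ for some $a\ne0$. Put $c''=(c+c')/2$ and $e=(c'-c)/2$. Then there is $A''\succ0$ such that*

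(i) $h_{c'',A''}\le\max\{h_{c,A},h_{c',A'}\}$;

(ii) $A''\preceq\frac12(A+A')+ee^\top$;

(iii) $\det A''\ge\frac98\sqrt{\det A\,\det A'}$.

*Proof.* The hypothesis and the conclusions are invariant under invertible affine changes of coordinates. We may therefore assume $c=0$, $A=I$ and $A'=B^2$ with $B\succ0$. Let $b$ be the smallest of the eigenvalues $b_1,\dots,b_n$ of $B$.

*Case $b\le1/2$.* Take $A''=(I+B)^2/4$. By the triangle inequality, $h_{c'',A''}$ is at most the average of the other two support functions, which gives (i). Part (ii) follows from $\frac12(I+B^2)-A''=(I-B)^2/4$. Finally,

$$\frac{\det A''}{\det B}=\prod_{j=1}^n\frac{(1+b_j)^2}{4b_j}\ge\frac{(1+b)^2}{4b}\ge\frac98 .$$

*Case $b>1/2$.* Take $A''=B+ee^\top$. Part (ii) follows from $B\preceq\frac12(I+B^2)$.

For (i), fix $w$ and put $t=\langle w,e\rangle$ and $H=\max\{\|w\|,\,2t+\|Bw\|\}$. Then $H\ge\|w\|$ and $H-2t\ge\|Bw\|$. Hence $H-t\ge0$ and

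$$(H-t)^2=H(H-2t)+t^2\ge\|w\|\|Bw\|+t^2\ge\langle w,A''w\rangle .$$

This says that $h_{c'',A''}(w)\le H$, which is (i).

The hypothesis gives $\|Ba\|\le-\langle a,c'\rangle\le\|Ba\|\|B^{-1}c'\|$, so $\|B^{-1}e\|\ge1/2$. Therefore

$$\frac{\det A''}{\det B}=1+\langle e,B^{-1}e\rangle\ge1+b\|B^{-1}e\|^2\ge\frac98 .\qquad\square$$

**Proposition 3.3.** *As long as the quantities involved are defined, the following hold.*

(i) *$\Phi_k(c',B')\ge V_k+\frac1{10}$ for all $(c',B')\in\mathcal F_{k+1}$. Consequently, $V_{k+1}\ge V_k+\frac1{10}$.*

(ii) *If $p^k$ is the Euclidean projection of $y^0$ onto $\mathcal K_k$, then $\|y^k-p^k\|^2\le2n/\lambda_k$.*

(iii) *If $u\in\mathcal K_{k+1}$ and $0<s\le\theta\min_{i\le k}\delta_i$, then*

$$\frac{k+1}{10}\le\frac{\lambda_k}{2}\big(\|u-y^0\|^2+ns^2\big)-\frac n2-\frac n2\log(\lambda_0s^2). \tag{3.4}$$

*Proof.* (i) The constraint with index $k$ in $\mathcal F_{k+1}$ allows us to apply Lemma 3.2 with $(c,A)=(y^k,B_k^2)$, $A'=B'^2$ and $a=a^k$. Put $B''=(A'')^{1/2}$.

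Both $(y^k,B_k)$ and $(c',B')$ belong to $\mathcal F_k$. Convexity of $\mathcal K_k$ and Lemma 3.2(i), evaluated at $a^0,\dots,a^{k-1}$, show that $(c'',B'')\in\mathcal F_k$. Moreover,

$$\|c''-y^0\|^2=\tfrac12\big(\|y^k-y^0\|^2+\|c'-y^0\|^2\big)-\|e\|^2,$$

while Lemma 3.2(ii) gives

$$\operatorname{tr}B''^2\le\tfrac12\big(\operatorname{tr}B_k^2+\operatorname{tr}B'^2\big)+\|e\|^2 .$$

The terms $\|e\|^2$ cancel on addition. Using also Lemma 3.2(iii), we obtain

$$V_k\le\Phi_k(c'',B'')\le\tfrac12\big(V_k+\tfrac1{100}\big)+\tfrac12\Phi_k(c',B')-\tfrac12\log\tfrac98 .$$

Since $\log\frac98-\frac1{100}>\frac1{10}$, the first assertion follows. The second follows from $\Phi_{k+1}\ge\Phi_k$.

(ii) Let $c=(y^k+p^k)/2$. Since $p^k\in\mathcal K_k$, we have $\langle a^i,y^i-p^k\rangle\ge0$ for $i<k$. Hence $(c,B_k/2)\in\mathcal F_k$. The projection inequality $\|y^k-y^0\|^2\ge\|p^k-y^0\|^2+\|y^k-p^k\|^2$ and the parallelogram identity give

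$$\|c-y^0\|^2\le\|y^k-y^0\|^2-\tfrac34\|y^k-p^k\|^2 .$$

Therefore

$$-\tfrac1{100}\le\Phi_k(c,B_k/2)-\Phi_k(y^k,B_k)\le n\log2-\tfrac38\lambda_k\|y^k-p^k\|^2 .$$

The claim follows from $\frac83(n\log2+\frac1{100})\le2n$.

(iii) For $i\le k$ we have $\langle a^i,y^i-u\rangle\ge\theta\delta_i\ge s$, so $(u,sI)\in\mathcal F_{k+1}$. By (i), $\Phi_k(u,sI)\ge V_0+(k+1)/10$. Inserting (3.1) gives (3.4). □

We can now prove the convergence theorem. Put $\mathcal K_\infty=\bigcap_k\mathcal K_k$.

**Theorem 3.4.** *Assume (P1)–(P3) and (Q), and suppose that Algorithm 3.1 generates an infinite sequence. Exactly one of the following holds.*

(a) *$\mathcal K_\infty=\varnothing$ and $\|y^k\|\to\infty$.*

(b) *$\mathcal K_\infty\ne\varnothing$, both $\{y^k\}$ and $\{z^k\}$ converge to a point $\widetilde y\in\Sigma$, and $\{x^k\}$ converges to the Bregman projected solution $\widetilde x=P^\psi_{\mathcal C}(\widetilde y)$.*

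*In particular, if $S^d\ne\varnothing$, then from every starting point the algorithm either stops at a Bregman projected solution or converges to one.*

*Proof.* The sets $\mathcal K_k$ are nonempty, closed, convex and nested. Hence

$$\|p^l-p^k\|^2\le\|p^l-y^0\|^2-\|p^k-y^0\|^2\qquad(l\ge k).$$

If the nondecreasing sequence $\|p^k-y^0\|$ is unbounded, then $\mathcal K_\infty=\varnothing$, and Proposition 3.3(ii) gives (a). Otherwise $\{p^k\}$ is a Cauchy sequence, with limit $\widetilde y\in\mathcal K_\infty$. Since $\lambda_k\to\infty$, Proposition 3.3(ii) gives $y^k\to\widetilde y$.

In the latter case, $\widetilde y\in\mathcal K_{k+1}$ implies $\theta\delta_k\le\|y^k-\widetilde y\|$, so $\delta_k\to0$. Put $w^k=y^k-\delta_ka^k$. Then $w^k\to\widetilde y$, so $w^k\in\operatorname{int}\mathcal D$ for large $k$. Also $\langle g^k,w^k-z^k\rangle=0$. By (2.1) and convexity,

$$d_\psi(z^k,y^k)\le d_\psi(w^k,y^k)\le\delta_k\|\nabla\psi(w^k)-\nabla\psi(y^k)\|=o(\delta_k). \tag{3.5}$$

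Lemma 2.1(i), applied to the compact set $\{\widetilde y,y^0,y^1,\dots\}$, now yields $z^k-y^k\to0$. Thus $z^k\to\widetilde y$ and $\gamma_kg^k\to0$. By (3.2) and Lemma 2.2, $\widetilde y\in\Sigma$. By Lemma 2.1(ii), $x^k\to\widetilde x$.

The last assertion follows from Proposition 3.1. □

#### 3.1.1. Linear convergence of RB-PPM

A sequence $e_k\ge0$ tends to zero *R-linearly* if $\limsup e_k^{1/k}<1$, and this upper limit is called its *factor*. Let $j(k)$ be an index minimizing $\delta_i$ over $i\le k$. The *best iterates* are

$$\widehat x^k=x^{j(k)},\qquad\widehat y^k=y^{j(k)},\qquad\widehat z^k=z^{j(k)},$$

and we write $\widehat\delta_k=\delta_{j(k)}$.

**Theorem 3.5.** *In case (b) of Theorem 3.4, and hence for every infinite run when $S^d\neq\varnothing$, we have $\widehat x^k\to\widetilde x$ and $\widehat y^k,\widehat z^k\to\widetilde y$. Moreover, $\widehat\delta_k$ and $d_\psi(\widehat z^k,\widehat y^k)$ tend to zero R-linearly with factor at most $e^{-1/(10n)}$. More precisely, with $R=\operatorname{dist}(y^0,\mathcal K_\infty)$,*

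$$\min\{\theta\widehat\delta_k,\lambda_k^{-1/2}\}\le\lambda_0^{-1/2}\exp\Big(-\frac{k+1-5\lambda_kR^2}{10n}\Big)\qquad\text{for all }k\ge0. \tag{3.6}$$

*Proof.* Since $0<\delta_k\to0$, we have $j(k)\to\infty$, which proves the first assertion.

In (3.4), let $u$ be the point of $\mathcal K_\infty$ nearest to $y^0$, and let $s$ be the left side of (3.6). As $\lambda_ks^2\le1$, we get

$$\frac n2\log(\lambda_0s^2)\le\frac{\lambda_kR^2}2-\frac{k+1}{10},$$

which is (3.6). Because $\lambda_k=o(k)$, the right side of (3.6) equals $e^{-k/(10n)+o(k)}$ and is eventually smaller than $\lambda_k^{-1/2}$. From then on it bounds $\theta\widehat\delta_k$. The assertion about $d_\psi$ follows from (3.5). □

Next we pass from residuals to distances.

**Corollary 3.6.** *Suppose that case (b) of Theorem 3.4 holds and that $\psi$ is regular.*

(i) *Let $\psi$ be real analytic on $\operatorname{int}\mathcal D$, and let $\mathcal C$, $\mathcal M$, $\mathcal G$ and the graph of $\mathcal Q$ be semialgebraic, or more generally globally subanalytic. Then $\operatorname{dist}(\widehat y^k,\Sigma)$ and $\operatorname{dist}(\widehat x^k,S^{Bp})$ tend to zero R-linearly.*

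(ii) *If, in addition to the hypotheses of (i), $\widetilde y$ is isolated in $\Sigma$, then $\widehat y^k\to\widetilde y$ and $\widehat x^k\to\widetilde x$ R-linearly. The point $\widetilde y$ is isolated whenever $\mathcal G$ is strictly monotone and $S^*\ne\varnothing$.*

(iii) *If $\mathcal G$ is strongly monotone relative to $\psi$ and $S^*\ne\varnothing$, then $\widehat y^k\to\widetilde y$ and $\widehat x^k\to\widetilde x$ with factor at most $e^{-1/(10n)}$. This holds for every modulus $\mu$ and does not require the hypotheses of (i).*

*Proof.* Near $\widetilde y$ and near $\widetilde x$, the map $\nabla\psi$ is $m$-strongly monotone and $L$-Lipschitz for some $m,L>0$. Thus $\delta_k\ge(m/L)\|y^k-z^k\|$ for large $k$, and

$$\|y^k-z^k\|+\gamma_k\|g^k\|=O(\delta_k). \tag{3.7}$$

If $x,x'$ are the Bregman projections of $y,y'$, adding their optimality conditions gives

$$\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle\le\langle\nabla\psi(y)-\nabla\psi(y'),x-x'\rangle .$$

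So $P^\psi_{\mathcal C}$ is Lipschitz near $\widetilde y$, and it suffices to prove the assertions about $\widehat y^k$.

(i) Choose closed balls $U,U'\subset\operatorname{int}\mathcal D$ centered at $\widetilde y,\widetilde x$ such that $P^\psi_{\mathcal C}(U)\subseteq U'$. For $y\in U$, the relation $x=P^\psi_{\mathcal C}(y)$ is equivalent to

$$x\in\mathcal C\cap U',\qquad\langle\nabla\psi(y)-\nabla\psi(x),v-x\rangle\le0\quad\text{for all }v\in\mathcal C,$$

so it is globally subanalytic. Hence so are $\Sigma\cap U$ and

$$Z_U=\{(y,z,\xi)\in Z:\ y,z\in U,\ \|\xi\|\le1\}.$$

Both sets are compact by Lemma 2.2. On $Z_U$, the function $\operatorname{dist}(y,\Sigma\cap U)$ vanishes wherever $\|y-z\|+\|\xi\|$ does. Lemma 2.4, (3.2) and (3.7) give $\operatorname{dist}(y^k,\Sigma)=O(\delta_k^\tau)$ for some $\tau>0$. Now apply Theorem 3.5.

(ii) If $\widetilde y$ is isolated, then $\operatorname{dist}(\widehat y^k,\Sigma)=\|\widehat y^k-\widetilde y\|$ for large $k$. If $y^*\in S^*$ and $y\in\Sigma$, then $\mathcal G(y,y^*)\ge0$ and $\mathcal G(y^*,y)\ge0$. Strict monotonicity therefore forces $\Sigma=\{y^*\}$.

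(iii) By the last argument, $\widetilde y=y^*\in S^*\subseteq S^d$. Relative strong monotonicity, $\mathcal G(y^*,z^k)\ge0$ and (3.3) give, for large $k$,

$$\mu m\|z^k-y^*\|^2\le-\mathcal G(z^k,y^*)\le\gamma_k\|g^k\|\|z^k-y^*\| .$$

By (3.7), $\|y^k-y^*\|=O(\delta_k)$, and Theorem 3.5 applies. □

#### 3.1.2. Optimality of the number of proximal steps

For the lower bounds, let $\mathfrak P(n,R)$ be the class of problems with $\mathcal C=\mathcal M=\mathbb R^n$, $\mathcal G=0$ and the Euclidean kernel, in which $\mathcal Q$ satisfies (Q) and $S^*=S^d$ contains a point of norm at most $R$. In this class the residual at $y$ is $\operatorname{dist}(y,\mathcal Q(y))$.

A *deterministic method* chooses query points adaptively. At a query $y$ it is told the entire set $\mathcal Q(y)$, which determines the proximal step at $y$ for every regularization parameter.

**Theorem 3.7.** *Let $R,\varepsilon>0$ and $\Lambda=n\log\big(1+R^2/(n\varepsilon^2)\big)$.*

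(i) *Assume (P1)–(P3) and (Q), and let $S^d$ contain a point within distance $R$ of $y^0$. Put $N=\lfloor5\Lambda\rfloor$, $\theta=1$ and $\lambda_0=\dots=\lambda_N=(\varepsilon^2+R^2/n)^{-1}$. Then Algorithm 3.1 has $\delta_k<\varepsilon$ for some $k\le N$.*

(ii) *Let $\varepsilon\le R/3$. For every deterministic method, there is a problem in $\mathfrak P(n,R)$ on which the first $\lceil\Lambda/18\rceil$ queries all have residual at least $\varepsilon$.*

(iii) *Let $n\ge2$. For every deterministic method that outputs a point after a fixed number of queries, there is a problem in $\mathfrak P(n,R)$ whose unique projected solution is at distance at least $R/2$ from the output.*

*Proof.* (i) Otherwise, apply (3.4) with $k=N$, $s=\varepsilon$ and the given point of $S^d$. The first two terms on the right have sum at most zero, and the last term equals $\Lambda/2$. Thus $N+1\le5\Lambda$, a contradiction.

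(ii) We use a resisting oracle. Fix integers $1\le m\le n$ and $q\ge1$, and start from the box $[-R/\sqrt m,R/\sqrt m]^m\times\{0\}^{n-m}$. We may assume that the queries are distinct, since a repeated query gives no information.

Cycle through the first $m$ coordinates. At the query $y^i$, replace the current side of the box by whichever of its two outer thirds is farther from the corresponding coordinate of $y^i$. Answer with the resulting box $Y_i$. The distance from $y^i$ to $Y_i$ is at least one sixth of the length of the side before the replacement. Hence

$$\operatorname{dist}(y^i,Y_i)\ge Rm^{-1/2}3^{-q}\qquad(0\le i<mq). \tag{3.8}$$

Choose $y^*$ in the last box. Choose $\rho>0$ so that the closed balls of radius $\rho$ about the queries are pairwise disjoint and the $i$th ball misses $Y_i$. Define

$$\mathcal Q(x)=\begin{cases}y^*+\big(1-\|x-y^i\|/\rho\big)(Y_i-y^*),&\text{if }\|x-y^i\|\le\rho\text{ for some }i,\\[2pt] \{y^*\},&\text{otherwise.}\end{cases} \tag{3.9}$$

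This map has compact convex values, is continuous in the Hausdorff metric, and agrees with all the answers. Its values on the $i$th ball lie in $Y_i$, so $\Sigma=S^*=\{y^*\}$. The problem therefore belongs to $\mathfrak P(n,R)$.

Now put $t=R^2/\varepsilon^2\ge9$, $m=\min\{n,\lfloor t/9\rfloor\}$ and $q=\lfloor\log_9(t/m)\rfloor\geq1$. The right side of (3.8) is then at least $\varepsilon$. If $t<9n$, then $mq\ge t/18\ge\Lambda/18$. If $t\ge9n$, then

$$mq\ge\frac n2\log_9\frac tn\ge\frac{\Lambda}{4\log9}\ge\frac\Lambda{18}.$$

(iii) Start from $[-R/2,R/2]^2\times\{0\}^{n-2}$ and shorten only the second side. The last box contains two points at distance $R$ from each other, so one of them is at distance at least $R/2$ from the output. Use that point as $y^*$ in (3.9). □

Part (iii) explains why the general rate is stated for the residual: for $n\ge2$, no rate for the distance to the solution set holds uniformly over the class.

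## 4. Examples

The first example shows that the conclusions of Theorems 3.4 and 3.5 fail for the iteration (1.2), whatever the parameters $\gamma_k$. By Remark 3.1, it applies to both algorithms of [9]. With the Euclidean kernel, it also applies to [8, Algorithm 3].

**Example 4.1.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $\mathcal G=0$ and $\mathcal C=\{(w,t):|w|\le2t\le2\}$. Put

$$f(\zeta)=\frac{\zeta}{1+\mathrm i(|\zeta|^2-1)},\qquad T(w,t)=t\big(f(w/t),1\big),\qquad T(0)=0,$$

and let $\mathcal Q(x)$ be the segment $[0,2T(x)]$. Since $|f(\zeta)|\le|\zeta|$, the map $T:\mathcal C\to\mathcal C$ is continuous. The problem is monotone and semialgebraic, it satisfies (Q), and $S^*=\{0\}$.

Let $\psi$ be any regular kernel with $2\mathcal C\subset\operatorname{int}\mathcal D$. After a translation of the example, this includes both entropies. *We claim that, for suitable $y^0\in\mathcal Q(\mathcal C)$, the iteration (1.2) has $x^k=y^k$, does not converge, and satisfies $\|y^{k+1}-y^k\|\ge c/(k+1)$ for some $c>0$.*

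*Proof.* Choose $m,L>0$ with $m\|u-v\|^2\le d_\psi(u,v)\le L\|u-v\|^2$ on $2\mathcal C$, and put $\chi=L/m$. Take $y^0=t_0(\zeta_0,1)$ with

$$0<t_0\le\frac1{2\sqrt\chi},\qquad0<s_0:=|\zeta_0|^2-1\le\frac1{5\chi}.$$

The map $f$ commutes with rotations, and $|f(\zeta)|^2$ takes every value in $[1,6/5]$ for $1\le|\zeta|^2\le3/2$. Hence $y^0\in\mathcal Q(\mathcal C)$.

Let $\zeta_{k+1}=f(\zeta_k)$ and $s_k=|\zeta_k|^2-1$. Then $s_{k+1}=s_k(1-s_k)/(1+s_k^2)>0$, and so

$$s_k-s_{k+1}\ge s_k^2,\qquad\frac1{s_{k+1}}-\frac1{s_k}=\frac{1+s_k}{1-s_k}\in\Big[1,\frac32\Big].$$

Thus $\sum_ks_k^2\le s_0$, and $s_k$ is of exact order $1/k$. The argument of $\zeta_k$ decreases by $\arctan s_k$ at step $k$. These decrements tend to zero and have infinite sum, so every point of the unit circle is a cluster point of $\{\zeta_k\}$. Also,

$$|\zeta_{k+1}-\zeta_k|=s_k|\zeta_{k+1}|\ge s_k. \tag{4.1}$$

We show by induction that $y^k=t_k(\zeta_k,1)$ with $t_k>0$ and $d_\psi(0,y^k)\le d_\psi(0,y^0)$. These properties imply $\|y^k\|\le\sqrt\chi\,\|y^0\|\le1$, so $y^k\in\mathcal C$ and $x^k=y^k$. Since $\mathcal G=0$, the point $y^{k+1}$ minimizes $d_\psi(\cdot,y^k)$ over $\mathcal Q(y^k)$. In particular, $y^{k+1}=t_{k+1}(\zeta_{k+1},1)$ with $0\le t_{k+1}\le2t_k$, and

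$$d_\psi(y^{k+1},y^k)\le d_\psi(T(y^k),y^k)\le Ls_k^2\|y^k\|^2\le\chi s_k^2\,d_\psi(0,y^0). \tag{4.2}$$

As $\|y^k\|\le2t_k$, this gives $\|y^{k+1}-y^k\|\le2\sqrt\chi\,s_kt_k<t_k$. Hence $0<t_{k+1}<2t_k$, so the minimizer is not an endpoint of the segment. Consequently, $\langle\nabla\psi(y^{k+1})-\nabla\psi(y^k),y^{k+1}\rangle=0$, and (2.1) yields

$$d_\psi(0,y^{k+1})=d_\psi(0,y^k)-d_\psi(y^{k+1},y^k).$$

This completes the induction.

Summing the last identity and using (4.2), we get

$$d_\psi(0,y^k)\ge(1-\chi s_0)\,d_\psi(0,y^0)\ge\tfrac45d_\psi(0,y^0).$$

Therefore $t_k\ge\underline t$ for some $\underline t>0$. The map $(w,t)\mapsto w/t$ is Lipschitz on $\mathcal C\cap\{t\ge\underline t\}$ and sends $y^k$ to $\zeta_k$. The claim follows from the divergence of $\{\zeta_k\}$ and (4.1). □

Theorems 3.4 and 3.5 apply to this problem, so Algorithm 3.1 stops at a solution or converges with a linear residual rate. The second example shows that these theorems also cover problems with $S^d=\varnothing$.

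**Example 4.2.** Let $\mathcal C=\mathcal M=\mathbb R^n$, take the Euclidean kernel, and let $\mathcal G(z,w)=\langle\mathcal J(z),w-z\rangle$ with $\mathcal J$ continuous and monotone. Step 2 is then a strongly monotone variational inequality and has a solution.

Assume (Q) and the global form of the semimonotonicity condition in [12]. That is, there are $y^*\in\mathbb R^n$ and $\mu_1,\mu_2>0$ with $\mu_1\mu_2<1$ such that

$$\langle\xi,z-y^*\rangle+\frac{\mu_1}2\|y-z\|^2+\frac{\mu_2}2\|\xi\|^2\ge0\qquad\text{for all }(y,z,\xi)\in Z.$$

Take $\gamma_k=\sqrt{\mu_1/\mu_2}$ and $\theta=1-\sqrt{\mu_1\mu_2}$. Substituting (3.2) gives

$$\langle y^k-z^k,y^k-y^*\rangle\ge\theta\|y^k-z^k\|^2 .$$

Hence $y^*\in\mathcal K_k$ for every $k$, and Step 3 is always feasible. The algorithm therefore stops at a solution, or Theorem 3.4(b) and Theorem 3.5 apply.

The last displayed inequality is all that was needed. It holds, for instance, with $y^*=0$ and $\theta=1/2$ when $\mathcal J=0$ and $\mathcal Q(x)=\{-x\}$. For this problem $\bigcap_x\mathcal Q(x)$ is empty, and (1.2) alternates between $y^0$ and $-y^0$.

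## 5. Conclusion

Under monotonicity and $S^*\ne\varnothing$, the Bregman proximal point iteration for projected solutions need not converge. Choosing its centers from penalized inscribed ellipsoids restores convergence of the whole sequence and gives an R-linear rate for the best residual. Beyond continuity and convexity, this requires only the Minty condition (1.3). With tuned parameters, the number of proximal steps has optimal order in the Euclidean case.

Our bounds count proximal steps and do not include the cost of Step 3, which has $O(n^2)$ variables and retains all previous cuts. We have not tested the method numerically, and a version with bounded memory would be useful. We also leave open whether, for semialgebraic problems with nonisolated solutions, a method of this type can converge R-linearly to a single solution.
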